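\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Conditional Aalen--Johansen estimation on the maximal interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional Aalen--Johansen estimator is known to be consistent on compact time intervals that end before the censoring distribution does. The extent to which this restriction can be lifted is studied for finite-state jump processes with a bounded conditional mean number of jumps, a covariate density bounded above and below, and censoring times that are not recorded after absorption. No estimator is consistent on the maximal interval in all survival models that depend continuously on the covariate. Once the initial law and the expected counts have a given modulus of continuity $\omega$, two thresholds appear. With the uniform kernel and a polynomial band sequence, the conditional Aalen--Johansen estimator is weakly consistent on the maximal interval in every model if and only if $\omega(h)\log(1/h)\to0$, although strong consistency may still fail. The minimax risk up to a horizon with at-risk probability at least $\delta_n$ vanishes for every sequence with $n\delta_n\to\infty$ if and only if $\int_0^1\omega(h)\,\mathrm{d}h/h<\infty$. For H\"older and logarithmic moduli, the minimax rate is found uniformly in the at-risk probability.
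\end{abstract}

\section{Introduction}

Jump processes describe the passage of a subject through finitely many states, and interest often lies in long-run quantities, such as the probability of cure or of eventual absorption in a given state. These concern the end of follow-up, where few subjects remain. For survival data without covariates, this is no obstacle. The Kaplan--Meier estimator is uniformly consistent on the maximal interval, that is, on the half-open interval up to the endpoint of the observation times, both in probability \citep{Wang} and almost surely \citep{StuteWang}. Rates in terms of the number of subjects at risk are given by \citet{Csorgo}.

A continuous covariate is usually handled by kernel weights \citep{Beran,Dabrowska}. \citet{BF} apply such weights to the estimator of \citet{AJ}, which targets the occupation probabilities even when the process is not Markov \citep{DattaSatten,Glidden}. Their Theorem~3.2 gives strong uniform consistency, but only on compact intervals ending before the endpoint of the censoring distribution. They present this as a cost of their method of proof, observe that the kernel destroys the martingale properties behind the unconditional results, and leave open whether another argument could do better.

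Several works approach the endpoint under further conditions. \citet{XuPeng} estimate a conditional cure probability by the last value of Beran's estimator, under smoothness and support conditions. \citet{EVK} obtain weak convergence up to the endpoint under H\"older conditions and an additional assumption on the censoring distribution, and \citet{BH} treat growing intervals in a model for heteroscedastic extremes. \citet{Chen} gives finite-sample bounds for H\"older densities; for $k$ nearest neighbors and at-risk probability $\delta$, the stochastic error in these bounds is of order $\delta^{-2}k^{-1/2}$. The multi-state theory of \citet{BL} assumes finitely many covariate values and a fixed interior horizon. We are not aware of earlier necessary conditions on the dependence on the covariate.

This paper shows that the restriction is intrinsic, and identifies what is needed to remove it. First, if censoring times are not recorded after death, then no estimator is consistent on the maximal interval in all survival models that are continuous in the covariate. One cannot even distinguish a cure probability of $0$ from one of $0.99$. Second, for kernels bounded away from zero on their support and polynomial band sequences, weak consistency of the conditional Aalen--Johansen estimator throughout a smoothness class is equivalent to the Dini--Lipschitz condition. Almost sure convergence can fail even when the dependence on the covariate is polynomial. Third, we bound the minimax risk up to a horizon with at-risk probability $\delta$. Without covariates, it vanishes as soon as $n\delta\to\infty$. With a continuous covariate, this remains true exactly under the Dini condition. The upper bound is attained by following a chain of nested cells, whereas for H\"older moduli every deterministic bandwidth loses a power of $\log(1/\delta)$. All negative results use survival models. The positive results cover non-Markov processes with a bounded conditional mean number of jumps, and need no perturbation of the estimator.

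One mechanism is behind the two thresholds. Censoring is independent of the process given the covariate, but not given a neighborhood of it. Each time the risk set is halved, the residual dependence can contribute a new bias of the size of the modulus. Our lower bounds hide this dependence on scales that the sample cannot resolve. In doing so, they combine the non-identifiability of dependent censoring \citep{Tsiatis} with fine-scale random constructions of the kind used by \citet{RobinsRitov}.

Section~\ref{sec:setup} introduces the models and the estimators. Section~\ref{sec:cons} concerns consistency on the maximal interval, and Section~\ref{sec:risk} the risk near the end of follow-up. The positive results are proven in Appendix~\ref{appA}, and the negative ones in Appendices~\ref{appB} and~\ref{appC}.

\section{Models and estimators}\label{sec:setup}

In this section, we define the classes of models and the two estimators under study. The notation largely follows \citet{BF}.

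\subsection{Setting}

Let $Z$ be a non-explosive, right-continuous jump process on a finite set $\cZ$, of which a known, non-empty, proper subset is absorbing. Write $\tau$ for the absorption time, $N_{jk}(t)$ for the number of jumps from $j$ to $k$ in $(0,t]$, and $N=\sum_{j\ne k}N_{jk}$. The censoring time is $R\in(0,\infty]$, and $V=\tau\wedge R$. We observe $n$ independent copies of
\[
\big(X,\;V,\;(Z_t)_{0\le t\le V}\big).
\]
Thus, as usual, $R$ is not recorded after absorption.

Fix $x\in\mathbb{R}^d$ and put $Q_a=x+[-a/2,a/2]^d$. The covariate $X$ takes values in $Q_1$, and a model specifies the conditional laws of $Z$ and $R$ at every $u\in Q_1$. With $e(j)$ the $j$th unit row vector, let
\[
p(t|u)=\E[e(Z_t)\,|\,X=u],\qquad p_{jk}(t|u)=\E[N_{jk}(t)\,|\,X=u].
\]
We use $|\cdot|$ for the maximum norm on $\mathbb{R}^d$ and $\|\cdot\|$ for the $\ell^1$-norm of a row vector. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. Fix $M\ge1$.

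\begin{assumption}\label{a1}
Given $X$, the variables $R$ and $Z$ are independent. The density of $X$ lies in $[1/M,M]$ on $Q_1$, and $\E[N(\infty)\,|\,X=u]\le M$ for all $u$.
\end{assumption}

\begin{assumption}\label{a2}
For all $t\ge0$ and $u,v\in Q_1$,
\[
\|p(0|u)-p(0|v)\|+\sum_{j\ne k}|p_{jk}(t|u)-p_{jk}(t|v)|\le\omega(|u-v|).
\]
\end{assumption}

The class of models satisfying both assumptions is denoted $\cP(\omega)$. As in Assumption~4 of \citet{BF}, regularity is required of the initial law and the expected counts, and not of the censoring distribution. Balancing inflow and outflow gives
\begin{equation}\label{eq:modp}
\|p(t|u)-p(t|v)\|\le2\omega(|u-v|).
\end{equation}

In a \emph{survival model}, $Z$ starts in state $1$ and can only jump to one given absorbing state. We then write $S(t|u)=\Pb(\tau>t\,|\,X=u)$, and Assumption~\ref{a2} reads $|S(t|u)-S(t|v)|\le\omega(|u-v|)$. Unless otherwise stated, positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $d$, $|\cZ|$, $M$, $\omega(1)$, and the kernel.

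\subsection{Estimators}

For weights $w_\ell\ge0$, the Nelson--Aalen and Aalen--Johansen matrices are given by
\begin{equation}\label{eq:AJ}
\hat\Lambda_{jk}(\mathrm{d}t)=\frac{\sum_\ell w_\ell\1_{\{t\le R^\ell\}}N^\ell_{jk}(\mathrm{d}t)}{\sum_\ell w_\ell\1_{\{t\le R^\ell,\,Z^\ell_{t-}=j\}}},\qquad
\hat P(s,t)=\prod_{s<r\le t}\big(\mathrm{Id}+\Delta\hat\Lambda(r)\big),
\end{equation}
where $0/0=0$ and $\hat\Lambda_{jj}=-\sum_{k\ne j}\hat\Lambda_{jk}$. They are functions of the observed data. The matrix $\hat P(s,t)$ is stochastic, so right multiplication by it does not increase $\|\cdot\|$.

A \emph{kernel} is a measurable function $K:\mathbb{R}^d\to[0,1]$ that vanishes outside $[-1/2,1/2]^d$ and has positive integral. The uniform kernel is the indicator of this cube.

\begin{definition}
Let $a\in(0,1]$ and $w_\ell=K((X^\ell-x)/a)$. The \emph{conditional Aalen--Johansen estimator} is $\hat p^{(n)}(t)=\hat p^{(n)}(0)\hat P(0,t)$, where $\hat p^{(n)}(0)$ is the weighted mean of the $e(Z^\ell_0)$, or $e(1)$ if all weights vanish. In a survival model, its first coordinate is denoted $\hat S^{(n)}$.
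\end{definition}

This is the estimator of \citet{BF} with their perturbation parameter set to zero, the value that they recommend. The second estimator uses small cells while subjects are plentiful, and larger ones later.

\begin{definition}\label{def:nested}
Let $a\in(0,1]$ and $\delta\in(0,1/4]$. Split the data into a pilot sample and a main sample, each of size $n'=\lfloor n/2\rfloor$, and put
\[
m_k=2^k\big(1\vee\lfloor n'\delta a^d/M\rfloor\big),\qquad J=\lceil\log_2(1/\delta)\rceil .
\]
Partition $Q_a$ dyadically, so that each cell has $2^d$ children. For a cell $B$ of generation $k$, let $t(B)$ be the $m_k$th largest value of $V$ among the pilot subjects in $B$, or zero if there are fewer than $m_k$ of them. Set $B_0=Q_a$, and let $B_k$ be a child of $B_{k-1}$ maximizing $t(\cdot)$. For a horizon $\theta$, put
\[
t_0=\theta,\qquad t_k=t_{k-1}\wedge t(B_k)\quad(1\le k\le J),\qquad t_{J+1}=0 .
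\]
The \emph{nested Aalen--Johansen estimator} $\check p^{(n)}$ starts from the empirical initial law of the main subjects in $B_0$, or from $e(1)$ if there are none. On $(t_{k+1},t_k]$, it evolves according to \eqref{eq:AJ} with unit weights on the main subjects in $B_k$.
\end{definition}

The cells $B_1,B_2,\ldots$ need not contain $x$. They follow the part of the window that stays under observation longest.

\section{Uniform consistency}\label{sec:cons}

In this section, we consider models with
\begin{equation}\label{eq:max}
\inf_{u\in Q_1}\Pb(R>t\,|\,X=u)>0\quad\text{for all }t<\infty,
\end{equation}
so that the maximal interval is $[0,\infty)$. A finite endpoint reduces to this case by a deterministic change of time. We call an estimator \emph{consistent on the maximal interval} if its error tends to zero in probability, uniformly over $t\in[0,\infty)$.

\subsection{Continuous models}

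Let $\cC$ be the class of survival models with $X$ uniform on $Q_1$ and conditionally independent censoring such that:
\begin{itemize}
\item[(i)] $\inf_u\Pb(V>t\,|\,X=u)>0$ for all $t<\infty$;
\item[(ii)] the conditional laws of $\tau$ and $R$ are continuous in $u$ in total variation;
\item[(iii)] their distribution functions are infinitely differentiable in $u$, each derivative being bounded uniformly on compact time intervals;
\item[(iv)] the cure probability $\pi=\Pb(\tau=\infty\,|\,X=u)$ does not depend on $u$.
\end{itemize}
These models are entirely regular on every compact time interval, and $\pi$ is identified.

\begin{theorem}[Non-existence of consistent estimators]\label{thm:none}
Let $\hat\pi_n$ be real-valued, possibly randomized, statistics that tend to zero in probability in every model of $\cC$ with $\pi=0$. Then for each $\pi_0\in(0,1)$ there is a model in $\cC$ with $\pi=\pi_0$ in which $\hat\pi_n$ tends to zero in probability along a subsequence. In particular, no estimator of $S(\cdot|x)$, and no estimator of the marginal survival function, is consistent on the maximal interval in every model of $\cC$.
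\end{theorem}

The proof uses discrete times for convenience. Subtracting independent uniform variables on $(0,1/2)$ from $\tau$ and $R$ in the construction gives an equivalent experiment in which all finite times are absolutely continuous.

\subsection{Models with a given modulus}

Every model of $\cC$ belongs to some $\cP(\omega)$, so the obstacle in Theorem~\ref{thm:none} is that the modulus is unknown. When it is given, the situation is as follows.

\begin{theorem}[The Dini--Lipschitz threshold]\label{thm:DL}
Let $\omega$ be a modulus and $(a_n)$ a deterministic band sequence.
\begin{itemize}
\item[(a)] Suppose that $K$ is bounded away from zero on $\{K>0\}$, that $na_n^d\to\infty$, and that $\omega(a_n)\log(na_n^d)\to0$. Then $\hat p^{(n)}$ is consistent on the maximal interval in every model of $\cP(\omega)$ satisfying \eqref{eq:max}.
\item[(b)] Suppose that $\limsup_{h\downarrow0}\omega(h)\log(1/h)>0$, and that $na_n^d\ge n^\eta$ eventually, for some $\eta>0$. Then, for any kernel, there is a model in $\cC\cap\cP(\omega)$ in which $\hat p^{(n)}$ is not consistent on the maximal interval.
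\end{itemize}
Consequently, if $K$ is as in (a) and $n^\eta\le na_n^d\le n^{1-\eta}$ eventually, for some $\eta>0$, then the conclusion of (a) holds if and only if $\omega(h)\log(1/h)\to0$ as $h\downarrow0$.
\end{theorem}

The last statement covers the band sequences suggested by \citet{BF}. Their result on compact intervals holds almost surely, however, and this mode of convergence does not extend.

\begin{proposition}[Failure of the strong law]\label{prop:as}
Let $X$ be uniform, let $q(u)=d^{-1}\sum_i(u_i-x_i)^2$, and consider the survival model with
\[
S(t|u)=\frac12+\frac1{2(1+t)},\qquad
\Pb(R>t\,|\,X=u)=(1-q(u))\mathrm{e}^{-t}+\frac{q(u)}{\log(\mathrm{e}+t)} .
\]
Take the uniform kernel and $a_n=n^{-1/(d+2)}$. Then $\hat S^{(n)}$ is consistent on the maximal interval, but almost surely $\inf_t\hat S^{(n)}(t)=0$ for infinitely many $n$.
\end{proposition}

Here the lifetime is independent of the covariate, the censoring law is a quadratic polynomial in it, and the band sequence meets the requirements of \citet{BF} for both consistency and asymptotic normality.

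\section{Risk near the end of follow-up}\label{sec:risk}

We now turn to bounds that are uniform over the model. Fix $\theta\in(0,\infty)$, and let $\cP(\omega,\delta)$ consist of the models in $\cP(\omega)$ with
\[
\Pb(V\ge\theta\,|\,X=u)\ge\delta\quad\text{for all }u\in Q_1 .
\]
The value of $\theta$ is immaterial, and the assumptions on $Z$ are only used on $[0,\theta]$. Approaching the end of follow-up corresponds to letting $\delta\to0$. The worst-case risk of an estimator $\tilde p$ and the minimax risk are
\[
\cR_n(\tilde p;\omega,\delta)=\sup_{\cP(\omega,\delta)}\E\sup_{t\le\theta}\|\tilde p(t)-p(t|x)\|,\qquad
\cR_n(\omega,\delta)=\inf_{\tilde p}\cR_n(\tilde p;\omega,\delta).
\]
Throughout this section, $1/n\le\delta\le1/4$.

\subsection{Risk of the kernel estimator}

\begin{theorem}[Exact order of the risk]\label{thm:kernel}
For every kernel, every modulus, and every $a\in(0,1]$,
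\[
\cR_n(\hat p^{(n)};\omega,\delta)\asymp1\wedge\Big\{\omega(a)\log(1/\delta)+(n\delta a^d)^{-1/2}\Big\}.
\]
\end{theorem}

Since $\omega(a)\ge\omega(1)a$, this risk is bounded away from zero for all bandwidths as long as $n\delta\le(\log n)^d$, even for a Lipschitz modulus.

\subsection{Minimax risk}

The nested estimator replaces $\omega(a)\log(1/\delta)$ by the smaller quantity
\[
\Omega_\delta(a)=\int_{\delta a}^{a}\frac{\omega(h)}{h}\,\mathrm{d}h .
\]
No estimator avoids a term of this form.

\begin{theorem}[Minimax bounds]\label{thm:minimax}
For every modulus and every $a\in(0,1]$,
\begin{equation}\label{eq:upper}
\cR_n(\check p^{(n)};\omega,\delta)\le C\Big\{\Omega_\delta(a)+(n\delta a^d)^{-1/2}\Big\}.
\end{equation}
Conversely,
\begin{equation}\label{eq:lower}
\cR_n(\omega,\delta)\ge c\,\Big[1\wedge\Big(\Omega_\delta\big((n\delta)^{-3/d}\big)+\inf_{0<a\le1}\big\{\omega(a)+(n\delta a^d)^{-1/2}\big\}\Big)\Big].
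\end{equation}
The lower bound already holds for estimating $S(\theta|x)$ in survival models with uniform $X$.
\end{theorem}

\begin{corollary}[The Dini threshold]\label{cor:dini}
The minimax risk $\cR_n(\omega,\delta_n)$ tends to zero for every sequence with $n\delta_n\to\infty$ if and only if
\[
\int_0^1\frac{\omega(h)}{h}\,\mathrm{d}h<\infty .
\]
\end{corollary}

We do not claim that \eqref{eq:upper} and \eqref{eq:lower} match for every modulus. They do in the following two cases, where constants may depend on the modulus.

\begin{example}
Let $\omega(h)=h^\beta$ with $0<\beta\le1$. Then $\Omega_\delta(a)\le a^\beta/\beta$, so
\[
\cR_n(\omega,\delta)\asymp(n\delta)^{-\frac{\beta}{2\beta+d}},\qquad
\inf_a\cR_n(\hat p^{(n)};\omega,\delta)\asymp1\wedge\Big\{\big(\log(1/\delta)\big)^{\frac{d}{2\beta+d}}(n\delta)^{-\frac{\beta}{2\beta+d}}\Big\}.
\]
The conditional Aalen--Johansen estimator is thus rate optimal for fixed $\delta$, but not when $\delta\to0$ and $n\delta\to\infty$.
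\end{example}

\begin{example}
Let $\omega(h)\asymp(\log(\mathrm{e}/h))^{-\alpha}$ with $\alpha>0$. Take $a=(n\delta)^{-1/(2d)}$ in \eqref{eq:upper} and substitute $y=\log(\mathrm{e}/h)$ in both bounds. This gives
\[
\cR_n(\omega,\delta)\asymp1\wedge\int_{\log(\mathrm{e}n\delta)}^{\log(\mathrm{e}n)}y^{-\alpha}\,\mathrm{d}y .
\]
For $\alpha>1$ and $\delta\le n^{-1/2}$, the rate is $(\log(\mathrm{e}n\delta))^{1-\alpha}$. This is one logarithm slower than regression with $n\delta$ observations.
\end{example}

\begin{remark}
Two features of the setting matter. First, the lower bounds for arbitrary estimators use that $R$ is not recorded after absorption. If it were, the weighted state frequencies among subjects with $R\ge t$ would have risk at most $C\{\omega(a)+(n\delta a^d)^{-1/2}\}$, by the last step of the proof of Lemma~\ref{lem:main}. The results on $\hat p^{(n)}$ are unaffected. Second, the modulus is placed on cumulative quantities. The lower bounds do not concern classes in which the transition densities are uniformly smooth in the covariate, such as that of \citet{Chen}.
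\end{remark}

\appendix

\section{Proofs of upper bounds}\label{appA}

The basic estimate rests on the fact that, without censoring, the Aalen--Johansen estimator reproduces the empirical state frequencies \citep[Subsection~IV.4.1.4]{ABGK}. The resulting identity \eqref{eq:tele} is related to the exact representation of \citet{Mao}, and the bisection argument is of the type found in \citet{Moricz}.

\begin{lemma}\label{lem:main}
Let $Z^1,\ldots,Z^m$ be independent jump processes, with deterministic weights $w_i\in(0,1]$ and deterministic censoring times $\infty\ge r_1\ge\cdots\ge r_m>s$. Let $s<t^*\le r_1$ and $k=\#\{i:r_i\ge t^*\}$, and put
\[
W_i=\sum_{l\le i}w_l,\qquad\bar p_i(t)=W_i^{-1}\sum_{l\le i}w_l\,e(Z^l_t).
\]
Let $t$ range over the finite points of $[s,t^*]$. Suppose that $\|\E e(Z^i_t)-q(t)\|\le\gamma$ for all $i$ and $t$, and that each $Z^i$ has at most $M'$ expected jumps in $(s,t^*]$. Then, for both $v=\bar p_m(s)$ and $v=q(s)$,
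\[
\E\sup_t\|v\hat P(s,t)-q(t)\|\le2\gamma\Big(1+\log\frac{W_m}{W_k}\Big)+C\Big(\frac{1+M'}{W_k}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $r_{m+1}=s$, $k(t)=\#\{i:r_i\ge t\}\ge k$, and $b_i=w_i/W_i$. On $(r_{i+1},r_i]$, exactly the first $i$ subjects are uncensored. By \eqref{eq:AJ}, therefore, $\bar p_i(r_{i+1})\hat P(r_{i+1},t)=\bar p_i(t)$ for $t\in[r_{i+1},r_i]$. As $\bar p_i-\bar p_{i-1}=b_i(e(Z^i)-\bar p_{i-1})$, telescoping yields
\begin{equation}\label{eq:tele}
\bar p_m(s)\hat P(s,t)-\bar p_{k(t)}(t)=\sum_{i>k(t)}b_i\big(e(Z^i_{r_i})-\bar p_{i-1}(r_i)\big)\hat P(r_i,t).
\end{equation}
We split the bracket into its mean, the centered part of $-\bar p_{i-1}(r_i)$, and $\eta_i=e(Z^i_{r_i})-\E e(Z^i_{r_i})$.

The means contribute at most $2\gamma\sum_{i>k}b_i\le2\gamma\log(W_m/W_k)$. Since $w_l^2\le w_l$, the centered part of $\bar p_{i-1}(r_i)$ has expected norm at most $CW_{i-1}^{-1/2}$. Moreover, $b_iW_{i-1}^{-1/2}\le2(W_{i-1}^{-1/2}-W_i^{-1/2})$, so these parts contribute at most $CW_k^{-1/2}$ to the expected supremum.

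For the third part, define for $k\le i\le j\le m$
\[
D(i,j)=\sum_{i<l\le j}b_l\eta_l\hat P(r_l,r_{i+1}),\qquad
D^*(i,j)=\max_{i\le l\le j}\|D(l,j)\|,\qquad
\sigma^2(i,j)=\sum_{i<l\le j}b_l^2 .
\]
Its contribution to \eqref{eq:tele} is $D(k(t),m)\hat P(r_{k(t)+1},t)$, which has norm at most $D^*(k,m)$. The matrix $\hat P(r_l,\cdot)$ depends only on $Z^1,\ldots,Z^{l-1}$. Hence the summands of $D(i,j)$ are martingale differences in $l$, of norm at most $2b_l$. By Azuma's inequality, $\|D(i,j)\|$ has $L^4$-norm at most $C_1\sigma(i,j)$.

We claim that $D^*(i,j)$ has $L^4$-norm at most $C_2\sigma(i,j)$, where $C_2=C_1/(1-2^{-1/4})$. This is trivial for $i=j$, and we use induction on $j-i$. Choose $l\in(i,j]$ such that both $\sigma^2(i,l-1)$ and $\sigma^2(l,j)$ are at most $\sigma^2(i,j)/2$. For $i\le i'\le l-1$, we have $D(i',j)=D(i',l-1)+D(l-1,j)\hat P(r_l,r_{i'+1})$. Thus
\[
D^*(i,j)\le\|D(l-1,j)\|+\max\{D^*(i,l-1),D^*(l,j)\}.
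\]
Bounding the fourth power of the maximum by a sum gives an $L^4$-norm of at most $(C_1+2^{-1/4}C_2)\sigma(i,j)$, as claimed. Finally, $\sigma^2(k,m)\le\sum_{i>k}w_i/(W_{i-1}W_i)\le1/W_k$.

It remains to compare $\bar p_{k(t)}(t)$ with $q(t)$. The bias is at most $\gamma$. Fix a state $j$ and an integer $h\ge0$. When $2^hW_k\le W_{k(t)}<2^{h+1}W_k$, only the indices in $I=\{i:W_i<2^{h+1}W_k\}$ contribute. Symmetrize the centered version of $\sum_{i\in I}w_i\1_{\{r_i\ge t,\,Z^i_t=j\}}$. Given the paths, the symmetrized process is sub-Gaussian, and its squared metric is dominated by the increments of the non-decreasing function
\[
A(t)=\sum_{i\in I}w_i^2\big(N^i(t)-N^i(s)+\1_{\{r_i<t\}}\big).
\]
Its covering number at radius $\rho$ is therefore at most $1+\lfloor A(t^*)/\rho^2\rfloor$. Symmetrization and Dudley's bound \citep[Lemma~2.3.6 and Corollary~2.2.8]{VW} give an expected supremum of at most $C((1+M')2^hW_k)^{1/2}$. Dividing by $2^hW_k$ and summing over $h$ and $j$, we obtain
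\[
\E\sup_t\|\bar p_{k(t)}(t)-q(t)\|\le\gamma+C\big((1+M')/W_k\big)^{1/2}.
\]
This settles the case $v=\bar p_m(s)$. Replacing $v$ by $q(s)$ adds at most $\gamma+CW_m^{-1/2}$.
\end{proof}

To average the lemma over a random design, let $Y\le W$ each be a sum of independent $[0,1]$-valued variables, with $\E Y\ge y$ and $\E W\le\kappa y$. The inequalities of Chebyshev and Jensen give
\begin{equation}\label{eq:avg}
\Pb(Y<y/2)\le2y^{-1/2},\qquad\E\big[\log(W/Y)\1_{\{Y\ge y/2\}}\big]\le\log(1+2\kappa).
\end{equation}
On exceptional events, we bound the distance between probability vectors by $2$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:kernel}]
Condition on all $(X^\ell,R^\ell)$. By \eqref{eq:modp}, Lemma~\ref{lem:main} applies to the subjects of positive weight, with $s=0$, $t^*=\theta$, $q=p(\cdot|x)$, and $\gamma=2\omega(a)$. Then use \eqref{eq:avg} with $W=\sum_\ell w_\ell$, $Y=\sum_\ell w_\ell\1_{\{R^\ell\ge\theta\}}$, $y=\delta\,\E W\ge cn\delta a^d$, and $\kappa=1/\delta$.
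\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DL}(a)]
Fix a large integer $L$. Let $t^*$ be the $L$th largest censoring time among the subjects of positive weight, or zero if there are fewer than $L$ of them. By \eqref{eq:max} and $na_n^d\to\infty$, we have $t^*\to\infty$ in probability. Condition on all $(X^\ell,R^\ell)$ and apply Lemma~\ref{lem:main} on $\{t^*>0\}$. The assumption on $K$ gives $W_k\ge cL\ge1$, and the total weight has mean at most $Mna_n^d$. Hence
\[
\E\sup_{t\le t^*}\|\hat p^{(n)}(t)-p(t|x)\|\le4\omega(a_n)\big(1+\log(1+Mna_n^d)\big)+CL^{-1/2}+o(1).
\]
Put $\rho(t)=\E[N(\infty)-N(t)\,|\,X=x]$, which decreases to zero. Fewer than $L$ weighted subjects are uncensored after $t^*$. By Assumption~\ref{a2}, the conditional probability that one of them jumps after $t^*$ is at most $L(\rho(t^*)+2\omega(a_n))$, which tends to zero in probability. If none does, then $\hat p^{(n)}$ is constant after $t^*$, while $p(\cdot|x)$ moves by at most $2\rho(t^*)$. Let first $n$ and then $L$ tend to infinity.
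\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
We may assume $n'\delta a^d\ge M$, since the bound is otherwise trivial. For a fixed cell $B$ of generation $k\ge1$, write $H_B(t)=n'\Pb(X\in B,V>t)$. With probability at least $1-2\mathrm{e}^{-m_k/6}$,
\begin{equation}\label{eq:good}
H_B(t(B))\le2m_k,\qquad\text{and}\qquad H_B(t(B)-)\ge m_k/2\quad\text{if }t(B)>0 .
\end{equation}
Indeed, a failure concerns the number of pilot subjects in $B$ with $V$ in a fixed half-line. Either this binomial count has mean at least $2m_k$ and is below $m_k$, or it has mean at most $m_k/2$ and reaches $m_k$. Chernoff's bound applies in both cases. Thus \eqref{eq:good} holds for all cells, except with probability $\sum_k2^{dk+1}\mathrm{e}^{-m_k/6}\le Cm_0^{-1/2}$. Condition on a pilot sample for which it does.

Whenever $t_{k+1}<t_k$, we have
\begin{equation}\label{eq:epoch}
H_{B_k}(t_k-)\ge m_k/2,\qquad H_{B_k}(t_{k+1})\le Cm_k .
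\end{equation}
The first inequality follows from the definition of $\cP(\omega,\delta)$ if $k=0$, and from $0<t_k\le t(B_k)$ otherwise. For the second, if $k<J$, then $t_{k+1}\ge t(B)$ for every child $B$ of $B_k$, and \eqref{eq:good} gives the bound $2^{d+2}m_k$. If $k=J$, use $n'Ma^d\le2M^2m_J$.

Let $u^*$ be the center of $B_J$, which lies in every $B_k$, and let $\hat P_k$ be the matrix \eqref{eq:AJ} built from the main subjects in $B_k$. Since stochastic matrices are contractions,
\[
\sup_{t\le\theta}\|\check p^{(n)}(t)-p(t|u^*)\|\le\|\check p^{(n)}(0)-p(0|u^*)\|+\sum_{k=0}^JE_k,
\]
where
\[
E_k=\sup_{t_{k+1}\le t\le t_k}\|p(t_{k+1}|u^*)\hat P_k(t_{k+1},t)-p(t|u^*)\| .
\]
The initial error has mean at most $\omega(a)+Cm_0^{-1/2}$.

Fix $k$ with $s=t_{k+1}<t_k$. Put $\gamma_k=2\omega(2^{-k}a)$, $f(u)=\Pb(\tau>s\,|\,X=u)$, and $q_u(t)=\E[e(Z_t)\,|\,X=u,\tau>s]$. Then $f(u)q_u(t)$ is $p(t|u)$ minus the absorbed part of $p(s|u)$. As $\hat P_k$ leaves absorbed mass in place,
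\[
E_k=f(u^*)\sup_{s\le t\le t_k}\|q_{u^*}(s)\hat P_k(s,t)-q_{u^*}(t)\| .
\]
If $f(u^*)\le2\gamma_k$, then $E_k\le4\gamma_k$. Otherwise, \eqref{eq:modp} gives $f(u)\ge f(u^*)/2$ and $\|q_u(t)-q_{u^*}(t)\|\le3\gamma_k/f(u^*)$ for $u\in B_k$. Only the main subjects in $B_k$ with $V>s$ enter $\hat P_k(s,\cdot)$. Conditionally on all $(X^\ell,R^\ell,\1_{\{\tau^\ell>s\}})$, Lemma~\ref{lem:main} applies to them with $q=q_{u^*}$, $\gamma=3\gamma_k/f(u^*)$, and $M'=2M/f(u^*)$. By \eqref{eq:epoch}, we may use \eqref{eq:avg} with $y=m_k/2$ and $\kappa\le C$. After multiplication by $f(u^*)\le1$, this yields $\E E_k\le C(\gamma_k+m_k^{-1/2})$.

Summing over $k$, and using \eqref{eq:modp} to pass from $u^*$ to $x$, we bound the risk by $C\{\sum_{k=0}^J\omega(2^{-k}a)+m_0^{-1/2}\}$. By concavity, the sum is at most $C\int_{\delta a/4}^a\omega(h)\,\mathrm{d}h/h$. Since $\delta\le1/4$, this integral is at most $2\Omega_\delta(a)$.
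\end{proof}

\section{Proofs of inconsistency}\label{appB}

From now on, all models are survival models with uniform $X$. Replacing $\omega$ by $\omega/(1\vee\omega(1))$, we may assume $\omega\le1$. Concavity and monotonicity give
\begin{equation}\label{eq:concave}
\omega(h)\,(1\wedge r/h)\le\omega(r),\qquad h,r\in(0,1].
\end{equation}

Let $W(t)=\sum_\ell w_\ell\1_{\{V^\ell>t\}}$. Suppose that deaths in $(s,t]$ are confined to a finite set $F$ on which no censoring occurs, and put
\[
\Delta=\sum_{r\in F}\Big(\Big|\frac{W(r)}{\E W(r)}-1\Big|+\Big|\frac{W(r-)}{\E W(r-)}-1\Big|\Big).
\]
We have $\operatorname{Var}W(r)\le\E W(r)$, and $\hat S^{(n)}(t)=\hat S^{(n)}(s)\prod_{r\in F}W(r)/W(r-)$ if the denominators are positive. Consequently,
\begin{equation}\label{eq:prod}
\E\Delta\le2\sum_{r\in F}(\E W(r))^{-1/2},\qquad
\hat S^{(n)}(t)\le\mathrm{e}^{2\Delta}\hat S^{(n)}(s)\prod_{r\in F}\frac{\E W(r)}{\E W(r-)}\quad\text{on }\{\Delta\le1/2\}.
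\end{equation}

The first two counterexamples are assembled from pieces. A piece starting at an integer $s$ specifies, given $X=u$, the law of $\tau$ given $\tau>s$ and the law of $R$ given $R>s$. In its $j$th period, death is possible at time $s+j-1/2$ and censoring at time $s+j$. Let $\epsilon\in(0,1)$.

\emph{The geometric tail} has infinitely many periods. In each of them, $\tau$ has hazard $\epsilon/2$ and $R$ has hazard $(1-\epsilon)/(2-\epsilon)$. A subject who enters it leaves observation in period $j$ with probability $2^{-j}$, and independently of $j$, the cause is death with probability $\epsilon$. Nobody is cured.

\emph{An $(\epsilon,n)$-block} has $n$ periods. Tile $\mathbb{R}^d$ by cubes of side $n^{-3}$, aligned with $Q_1$, and give each cube a label in $\{1,\ldots,n\}$. Let $f_j$ be the indicator of label $j$, convolved with a fixed smooth probability density rescaled to have support in $[-n^{-5},n^{-5}]^d$. The $f_j$ are smooth and sum to one. For $n\ge n_0(d)$, which we assume throughout,
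\begin{equation}\label{eq:lip}
\sum_j|f_j(u)-f_j(v)|\le n^6|u-v| .
\end{equation}
In the block, $\tau$ falls in period $j$ with probability $\epsilon f_j(u)$, and $R$ does so with probability $(1-n^{-2})f_j(u)$. They outlast the block with probabilities $1-\epsilon$ and $n^{-2}$, which do not depend on $u$.

Finitely many blocks followed by a geometric tail form a model in $\cC$ with $\pi=0$. An infinite sequence of $(\epsilon_k,n_k)$-blocks forms a model in $\cC$ with $\pi=\prod_k(1-\epsilon_k)$. Here (ii) holds because the mass placed at finite times after the $k$th block is free of $u$ and tends to zero.

\begin{lemma}\label{lem:mimic}
Fix finitely many initial blocks, and let $\Pb_0$ be the model in which they are followed by the geometric tail with parameter $\epsilon$. For every event $E$ determined by $n$ observations and independent randomization, there is an $(\epsilon,n)$-block with the following property. Every model $\Pb$ that begins with the initial blocks and this block satisfies $\Pb(E)\ge\Pb_0(E)-C/n$, where $C$ depends only on $d$.
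\end{lemma}

\begin{proof}
Fix any continuation after the block. Draw the labels independently as $G\wedge n$, where $\Pb(G=j)=2^{-j}$. The probability that two of the $n$ covariates share a cube is at most $1/n$. The probability that one of them lies within $n^{-5}$ of the boundary of its cube is at most $2d/n$. The probability that an occupied cube has $G>n$ is at most $n2^{-n}$, and the probability that some $R^\ell$ outlasts the block is at most $1/n$.

Outside these events, each subject entering the block has its own independent $G$ and leaves in period $G$, by death with probability $\epsilon$. This couples the sample to one from $\Pb_0$. The average of $\Pb(E)$ over the labels is therefore at least $\Pb_0(E)-C/n$, and some labeling attains this value. Changing the continuation alters $\Pb(E)$ by at most $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Choose $\epsilon_k\in(0,1)$ with $\prod_k(1-\epsilon_k)=\pi_0$. Having constructed $k-1$ blocks, append the geometric tail with parameter $\epsilon_k$. The resulting model has $\pi=0$. Hence, for some $n_k>n_{k-1}$, the event $E_k=\{|\hat\pi_{n_k}|\le1/k\}$ has probability at least $1-1/k$ in it. Replace the tail by the $(\epsilon_k,n_k)$-block of Lemma~\ref{lem:mimic}, and continue. The final model has $\pi=\pi_0$ and $\Pb(E_k)\ge1-1/k-C/n_k\to1$.

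For the last assertion, an estimator $\tilde S_n$ that is consistent on the maximal interval would give the consistent estimator $\limsup_{j\to\infty}\tilde S_n(j)$ of $\pi$, after truncation to $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DL}(b) and of the equivalence]
Taking $n=\lfloor h^{-1/6}\rfloor$ for suitable $h\downarrow0$, we find $b>0$ and an infinite set $\mathcal N$ such that $\omega(n^{-6})\ge b/\log n$ for $n\in\mathcal N$. Put $\lambda=\mathrm{e}^{-b\eta/4}<1$.

Suppose that $k-1$ blocks have been constructed, ending at time $s_k$. For large $n\in\mathcal N$, append the geometric tail with $\epsilon=b/\log n$, and let $j_n=\lfloor(\eta/2)\log_2n\rfloor$. Apply \eqref{eq:prod} on $(s_k,s_k+j_n]$. With $C_k$ depending on the blocks already fixed,
\[
\E\Delta\le C_k\big(na_n^d2^{-j_n}\big)^{-1/2}\le C_kn^{-\eta/4}.
\]
The product of the ratios of means is $(1-\epsilon/2)^{j_n}$, which tends to $\exp(-b\eta/(4\log2))<\lambda$. We may thus choose $n=n_k>n_{k-1}$ in $\mathcal N$ such that $\epsilon_k=b/\log n_k\le2^{-k-1}$ and the event
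\[
E_k=\big\{\hat S^{(n)}(s_k+j_n)\le\lambda\hat S^{(n)}(s_k)\big\}
\]
has probability at least $1-1/k$. Take the $k$th block from Lemma~\ref{lem:mimic}.

The final model has $\pi\ge1/2$ and $\Pb(E_k)\to1$. For $t$ in the $k$th block, \eqref{eq:lip} and \eqref{eq:concave} give
\[
|S(t|u)-S(t|v)|\le\epsilon_k\big(1\wedge n_k^6|u-v|\big)\le\omega(|u-v|),
\]
so the model belongs to $\cP(\omega)$. On $E_k$, the uniform error of $\hat S^{(n_k)}$ is at least $(\pi-\lambda S(s_k|x))/2$, which tends to $\pi(1-\lambda)/2>0$. This proves (b).

If $na_n^d\le n^{1-\eta}$, then $a_n\to0$ and $\log(na_n^d)\le(d/\eta)\log(1/a_n)$. The equivalence now follows from (a) and (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
Consistency follows from Theorem~\ref{thm:DL}(a) with $\omega(h)=h$. Call a subject \emph{persistent} if its censoring time is drawn from the second mixture component. A subject is persistent with covariate in $Q_{a_n}$ with probability $a_n^{d+2}/12=1/(12n)$.

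For $n=2^k$ with $k\ge2$, let $A_k$ be the event that none of the first $n/2$ subjects has this property, so that $\Pb(A_k)\ge1/2$. Let $E_k$ be the event that exactly one of the next $n/2$ subjects has it, and that this subject satisfies $2\log n<\tau\le4\log n<R$. Then $\Pb(E_k)\ge c/(k\log k)$, which is not summable. By the Borel--Cantelli lemma, almost surely for all large $k$, every non-persistent subject among the first $n$ has $R\le2\log n$. For such $k$, on $A_k\cap E_k$, the last subject at risk in the window dies, and $\hat S^{(n)}$ drops to zero.

The event $A_k$ is determined by the first $n/2$ subjects, and $E_k$ is independent of them. By L\'evy's conditional Borel--Cantelli lemma, $A_k\cap E_k$ occurs infinitely often almost surely on $\{\sum_k\1_{A_k}\Pb(E_k)=\infty\}$. The ratios $\sum_{k\le l}\1_{A_k}\Pb(E_k)/\sum_{k\le l}\Pb(E_k)$ lie in $[0,1]$ and have mean at least $1/2$, so this event has positive probability by the reverse Fatou lemma. Finally, the event in the proposition is invariant under finite permutations of the sample, and the Hewitt--Savage law gives it probability one.
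\end{proof}

\section{Proofs of lower bounds on the risk}\label{appC}

We use two families of models.

\emph{Regression models.} Let $R=\infty$ with probability $\delta$, and $R=\theta/2$ otherwise. Given $X=u$, let $\tau=\theta$ with probability $1/2+\psi(u)$, and $\tau=\infty$ otherwise. By \eqref{eq:concave}, both $\psi=0$ and $\psi_a(u)=\frac14\omega(a)(1-|u-x|/a)_+$ give models in $\cP(\omega,\delta)$.

\emph{Halving models.} Let $L=\lfloor\log_2(1/(2\delta))\rfloor\ge1$, so that $2\delta\le2^{-L}<4\delta$, and rescale time so that $\theta=4L$. For $k\le L$, take $h_k\in(0,1]$, a $(1/h_k)$-Lipschitz function $\xi_k:Q_1\to[0,1]$, and $0\le\epsilon_k\le\omega(h_k)$. We require $\Sigma=\sum_k\epsilon_k\le1/2$. Stage $k$ is the interval $(4k-4,4k]$. Given $X=u$, and given that they exceed $4k-4$, the independent times $\tau$ and $R$ take values in this stage with the following probabilities:
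\[
\begin{array}{c|cccc}
 &4k-3&4k-2&4k-1&4k\\\hline
\tau&\epsilon_k\xi_k(u)&0&\epsilon_k(1-\xi_k(u))&0\\
R&0&\xi_k(u)/2&0&(1-\xi_k(u))/2
\end{array}
\]
The mass remaining after stage $L$ is placed at infinity. At the end of each stage, neither survival function depends on $u$. Hence only the current stage contributes to the modulus, and \eqref{eq:concave} verifies Assumption~\ref{a2}. Moreover,
\[
S(\theta|u)=S_*:=\prod_k(1-\epsilon_k)\ge\tfrac12,\qquad\Pb(V>\theta\,|\,X=u)=2^{-L}S_*\ge\delta,
\]
so the model belongs to $\cP(\omega,\delta)$.

Now replace $\xi_k(X)$, for every subject and stage, by an independent copy of a variable $\xi\in[0,1]$ with mean $\mu$ and variance $\sigma^2>0$. Deaths and censorings occur at different times. The resulting observations therefore have the law of a model with independent censoring, in which $\tau$ and $R$ have the observed hazards and do not depend on $X$. We call it the \emph{averaged model}. It has the same value of $\Pb(V>\theta)$, so it too belongs to $\cP(\omega,\delta)$.

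A subject entering stage $k$ of the averaged model survives its first time point with probability $1-\epsilon_k\mu$. It is at risk at the third time point with probability
\[
\E[(1-\epsilon_k\xi)(1-\xi/2)]=(1-\epsilon_k\mu)(1-\mu/2)+\epsilon_k\sigma^2/2,
\]
and just after it with probability $(1-\epsilon_k)(1-\mu/2)$. The survival probability at $\theta$ in the averaged model is thus
\[
\bar S=\prod_k\frac{(1-\epsilon_k)(1-\epsilon_k\mu)(1-\mu/2)}{(1-\epsilon_k\mu)(1-\mu/2)+\epsilon_k\sigma^2/2}\le\frac{S_*}{1+\sigma^2\Sigma/2},
\]
and in particular
\begin{equation}\label{eq:gap}
S_*-\bar S\ge\sigma^2\Sigma/8 .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:kernel}]
Put $z=(n\delta a^d)^{-1/2}$. In the regression model with $\psi=0$, let $m$ be the number of subjects with positive weight and $R=\infty$. If $m=0$, the error at $\theta$ is $1/2$. Otherwise, given all $(X^\ell,R^\ell)$, the estimate $\hat S^{(n)}(\theta)$ is a weighted mean of $m$ fair Bernoulli variables. Its mean absolute error is at least $cm^{-1/2}$, by the inequalities of Khintchine and Cauchy--Schwarz. Since $\E m\le n\delta a^d$, Jensen's inequality bounds the risk below by $c(1\wedge z)$.

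Next, take the halving model with $h_k=a$, $\epsilon_k=\omega(a)\wedge1/(2L)$, and $\xi_k(u)$ equal to $1/2+(u_1-x_1)/a$ truncated to $[0,1]$. Let $\xi$ have the law of $1/2+U_1$, where $U$ has density proportional to $K$. Its variance is positive and depends only on $K$. The probability of entering a stage is free of $u$, so the product of the ratios of means in \eqref{eq:prod}, taken over $(0,\theta]$, is exactly $\bar S$.

In stage $k$ we have $\E W(r)\ge cna^d2^{-k}$, whence $\E\Delta\le Cz$. For small $z$, Markov's inequality and \eqref{eq:prod} give $\hat S^{(n)}(\theta)\le\bar S+Cz$ with probability at least $1/2$. By \eqref{eq:gap}, the risk is then at least
\[
c\big(1\wedge\omega(a)\log(1/\delta)\big)-Cz .
\]
After increasing $C$, this holds for all $z$. Combining it with the bound $c(1\wedge z)$ completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
It suffices to treat the two terms separately. Choose $a\in(0,1]$ with $n\delta a^d\omega(a)^2=\omega(1)^2$. The Kullback--Leibler divergence between samples from the regression models with $\psi_a$ and $\psi=0$ is at most $4n\delta\int\psi_a^2\le C$. The two-point method \citep[Theorem~2.2]{Tsybakov} gives the lower bound $c\,\omega(a)$, which by the choice of $a$ accounts for the infimum in \eqref{eq:lower}.

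For the other term, put
\[
y_k=n2^{1-k},\qquad h_k=\tfrac14y_k^{-3/d},\qquad\epsilon_k=\frac{\omega(h_k)}{1\vee2\sum_{l\le L}\omega(h_l)},
\]
and note that $4n\delta\le y_L<8n\delta$. Let $\Pi_1,\ldots,\Pi_L$ be independent unit-rate Poisson processes on $\mathbb{R}^d$, and define
\[
\xi_k(u)=1\wedge\operatorname{dist}(u/h_k,\Pi_k).
\]
Each realization gives a halving model with $S(\theta|x)=S_*$. The law of $\xi_k(u)$ is non-degenerate and depends only on $d$. Let $\bar\Pb$ be the averaged model for this law.

The values of $\xi_k$ at points with mutual distances above $2h_k$ are independent, and $\xi_k$ is independent of the covariates and of all earlier stages. We couple a sample from the random halving model to a sample from $\bar\Pb$, stage by stage. Suppose that they agree before stage $k$, and that no two subjects entering it have covariates within distance $2h_k$. Then the outcomes of stage $k$ have the same conditional law in both samples, and can be taken equal. Under $\bar\Pb$, a subject enters stage $k$ with probability at most $2^{1-k}$, independently of its covariate. The total variation distance between the two sample laws is therefore at most
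\[
\sum_{k=1}^L\binom n24^{1-k}(4h_k)^d\le\sum_{k=1}^L\frac1{2y_k}\le\frac1{y_L}\le\frac14 .
\]
Hence every estimator of $S(\theta|x)$ has mean absolute error at least $\frac38(S_*-\bar S)$, either under $\bar\Pb$ or under one of the halving models. By \eqref{eq:gap}, this is at least $c(1\wedge\sum_k\omega(h_k))$.

Finally, let $b=(n\delta)^{-3/d}$. Then $h_{L-i}\ge c\,8^{-i}b$ and $8^{-L}\le\delta$. By \eqref{eq:concave} and monotonicity,
\[
\sum_{k=1}^L\omega(h_k)\ge c\sum_{i=0}^{L-1}\omega(8^{-i}b)\ge c\int_{8^{-L}b}^b\frac{\omega(h)}h\,\mathrm{d}h\ge c\,\Omega_\delta(b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dini}]
If the integral converges, use \eqref{eq:upper} with $a=(n\delta_n)^{-1/(2d)}$. If it diverges, then $\Omega_{m/n}(m^{-3/d})\to\infty$ as $n\to\infty$ for each fixed $m\ge1$. We may thus let $m_n\to\infty$ so slowly that $m_n\le n/4$ and $\Omega_{m_n/n}(m_n^{-3/d})\ge1$ eventually. With $\delta_n=m_n/n$, \eqref{eq:lower} gives $\liminf_n\cR_n(\omega,\delta_n)>0$.
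\end{proof}

\end{document}
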